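# Lossless Screening for Tractable $\ell_1$-Regularized Ising Model Estimation Ends at Width One

Claude

*Autonomous unpublished manuscript*

## Abstract

Thresholding the empirical correlations at the regularization parameter $\lambda$ identifies the blocks of the $\ell_1$-regularized Ising maximum likelihood estimator. The likelihood is intractable, however, and the rule can fail for the surrogate losses used in its place. We determine when a better surrogate could repair this. Assuming $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, an accurate, polynomial-time loss that is screened without error exists if and only if the models have width at most one. Above width one, every accurate tractable loss, convex or not, joins two blocks on some dataset whose cross-correlations, up to any fixed order, are at most $\lambda^{2-\varepsilon}$. For superlogarithmic widths these correlations can be exactly zero. In contrast, when the data come from an Ising model of bounded width whose nonzero couplings are bounded away from zero, logarithmically many samples make the rule lossless for node-wise logistic regression and pseudolikelihood.

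## 1 Introduction

A screening rule finds zeros of a sparse estimator before the estimator is computed [El Ghaoui et al., 2010]. For graphical models, the best known rules split the variables into blocks that can be fitted separately. Witten et al. [2011] and Mazumder and Hastie [2012] showed that thresholding the sample covariance gives the blocks of the graphical lasso. Kuang et al. [2017] proved the analogous theorem for the Ising likelihood, and Vu [2018] traced such rules to a symmetry of the objective.

The Ising rule concerns an objective that generally cannot be minimized on a large block. Large problems are instead solved by node-wise logistic regression [Ravikumar et al., 2010], pseudolikelihood [Höfling and Tibshirani, 2009], or interaction screening [Vuffray et al., 2016]. Kuang et al. found that their rule worked well with the first two in experiments, but also gave an example in which it errs. They left two questions open: whether other inexact methods have screening rules, and when their rule can be combined with inexact methods losslessly. Table 1 shows what is missing.

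Table 1: Objectives for Ising model estimation

| | Accurate | Tractable | Lossless screening |
|---|---|---|---|
| Likelihood | yes | not in general | yes |
| Gaussian surrogate [Banerjee et al., 2008] | no | yes | yes |
| Pseudolikelihood | yes | yes | no |
| **?** | yes | yes | yes |

This leads to our question: *can any loss function fill the last row?* The answer depends on the width, the largest total coupling strength at a node. We show the following.

- Assuming $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, the row can be filled exactly when the width is at most one. The impossibility requires neither convexity nor locality of the loss. It persists if the threshold is lowered from $\lambda$ to $\lambda^{2-\varepsilon}$ and the rule also checks correlations of any fixed order.

- At superlogarithmic width, it persists even if the threshold is lowered to zero.

- For data drawn from an Ising model, the rule finds the true components and is lossless for node-wise regression and pseudolikelihood. Neither correlation decay nor incoherence is needed.

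Montanari [2015] and Bresler et al. [2014] proved that recovering parameters from sufficient statistics alone is hard, while Jayakumar et al. [2026] learn efficiently from higher moments. Those results do not decide our question, because a screened estimator uses moments only to find its blocks and may use the full samples within them. Closer to our mechanism are the findings that score matching is insensitive to the weights of separated modes [Wenliang and Kanagawa, 2020, Koehler et al., 2023] and that pseudolikelihood learns from metastable samples [Jayakumar et al., 2024]. Those arguments use the form of a particular loss. We derive the insensitivity we need from accuracy and running time alone. Our construction uses phase gadgets, as in hardness results for sampling [Sly, 2010, Galanis et al., 2024] and for learning to sample [Risteski and Vuong, 2026].

The main text states and explains the results. Complete proofs are in the supplement.

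## 2 Notation and Background

### 2.1 Ising Models

Let $V=\{1,\dots,p\}$, and let $\theta$ be a symmetric $p\times p$ matrix with zero diagonal. The Ising model on $\{-1,1\}^p$ is
$$
\mathrm P_\theta(x)=\exp\Big(\sum_{i<j}\theta_{ij}x_ix_j-A(\theta)\Big).
$$
The local field at node $i$ is $h_i^\theta(x)=\sum_j\theta_{ij}x_j$, so the conditional mean of $X_i$ given the other spins is $\tanh h_i^\theta$. The *width* of $\theta$ is $\max_i\sum_j|\theta_{ij}|$, and $\Theta_\omega$ is the set of parameters of width at most $\omega$. Except in Section 5, $\omega$ is a fixed positive rational.

We write $\|\theta\|_1=\sum_{i<j}|\theta_{ij}|$ and $X_I=\prod_{i\in I}X_i$. Averages and covariances over a dataset $\mathbb X$ are denoted by $\mathbb E_{\mathbb X}$ and $\mathrm{Cov}_{\mathbb X}$.

### 2.2 Losses

A *loss* is a function $\ell(\theta;x)$ on $\Theta_\omega\times\{-1,1\}^p$, one for each $p$, whose magnitude and Lipschitz constant in $\theta$ are polynomially bounded in $p$. It defines the estimator
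$$
\hat\theta\in\arg\min_{\theta\in\Theta_\omega}\ \mathbb E_{\mathbb X}\,\ell(\theta;X)+\lambda\|\theta\|_1. \tag{1}
$$

**Definition 1.** A loss is *accurate* if there is a constant $\kappa>0$ such that, for all $p$ and all $\theta,\theta'\in\Theta_\omega$,
$$
\mathbb E_\theta[\ell(\theta';X)-\ell(\theta;X)]\ge\kappa\,\mathcal E(\theta,\theta'),\qquad
\mathcal E(\theta,\theta')=\sum_i\mathbb E_\theta\big(\tanh h_i^{\theta'}-\tanh h_i^\theta\big)^2 .
$$

In words, the excess risk controls the error in predicting each spin from the others.

**Definition 2.** A loss is *tractable* if a randomized algorithm can compute the objective in (1) at a given rational $\theta$, and also its minimum when a given set of couplings is fixed at zero. Given a dataset, a rational $\lambda\in[0,1]$ and a tolerance $\eta$, the algorithm must have additive error at most $\eta$ with probability at least $0.99$, in time polynomial in the input length and $1/\eta$.

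Minimization with prescribed zeros is the problem that remains after screening.

The pseudolikelihood loss $\sum_i[\log(2\cosh h_i^\theta)-x_ih_i^\theta]$ is accurate with $\kappa=1/2$, by Pinsker's inequality. The interaction screening loss $\sum_i\exp(-x_ih_i^\theta)$ is accurate because its conditional excess risk at node $i$ equals $(\cosh(h_i^{\theta'}-h_i^\theta)-1)/\cosh h_i^\theta$. Both are tractable by convex optimization.

### 2.3 Lossless Screening

A parameter is *blockwise* with respect to a partition of $V$ if it has no nonzero coupling between different blocks.

**Definition 3.** Screening at threshold $\tau$ is *lossless* for $\ell$ at $\lambda$ if (1) has a blockwise minimizer for every dataset and partition satisfying
$$
|\mathbb E_{\mathbb X}X_iX_j|\le\tau\quad\text{for all $i,j$ in different blocks.} \tag{2}
$$

This asks for only the sufficient direction of the rule of Kuang et al., and for only one minimizer.

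## 3 The Limits of Screening

### 3.1 Main Results

The likelihood is the benchmark.

**Theorem 1.** For every $\omega$, the loss $-\log\mathrm P_\theta(x)$ is accurate, and screening at $\tau=\lambda$ is lossless for it. For $\omega\le1$ it is also tractable.

The screening assertion is the rule of Kuang et al. with a width constraint added, and tractability follows from standard sampling results. The accuracy assertion shows that Definitions 1 and 3 are compatible at every fixed width. The obstruction in our main theorem is therefore computational.

**Theorem 2.** Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. Let $\omega>1$, and let $\ell$ be accurate and tractable. Fix an integer $k\ge1$ and rationals $\delta\in(0,1/2]$ and $\varepsilon\in(0,1)$, and put $\lambda_0=p^{-\delta}$. For infinitely many $p$, there are a dataset $\mathbb X$ of polynomial size, invariant under $x\mapsto-x$, and a partition $\{V_1,V_2\}$ with the following properties.

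1. For all $I\subseteq V_1$ and $J\subseteq V_2$ with $|I|,|J|\le k$,
$$|\mathrm{Cov}_{\mathbb X}(X_I,X_J)|\le\lambda_0^{2-\varepsilon}.$$
2. There are $a\in V_1$ and $b\in V_2$ such that $\hat\theta_{ab}\ne0$ for every $\lambda\in[0,\lambda_0]$ and every minimizer of (1).

The spins have empirical mean zero, so the first property includes (2) with $\tau=\lambda_0^{2-\varepsilon}$. Together, the two theorems settle the last row of Table 1.

**Corollary 1.** Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. There is an accurate, tractable loss on $\Theta_\omega$ for which screening at a fixed positive multiple of $\lambda$ is always lossless if and only if $\omega\le1$.

### 3.2 Why Tractable Losses Fail

Above width one, an Ising model can have several separated phases, each encoding a solution of a hard search problem. Samples from one phase do not let an efficient algorithm tell whether the other phases exist. If they did not exist, the samples would be essentially typical of the model, and an accurate loss would charge a constant amount for deleting a particular edge $(a,b)$. That charge can be computed efficiently. On suitable instances, it must therefore be present in every phase separately.

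Because the objective is an average over samples, the charge survives any reweighting of the phases. Correlations do change under reweighting. We choose weights that cancel the low-order correlations across a cut separating $a$ from $b$. The rule then removes an edge that the loss requires.

The likelihood escapes this argument because its partition function accounts for all phases, including those absent from a given sample.

## 4 Applications to Inexact Methods

Theorem 2 applies to pseudolikelihood and interaction screening, and to every accurate, tractable modification of them. A guarantee for these methods must therefore use an assumption on the data. Correct specification, with couplings that are large enough to detect, is sufficient.

Here we use the unconstrained estimators of Kuang et al. Node-wise regression (NW) minimizes
$$\mathbb E_{\mathbb X}[\log(2\cosh h_i^\theta)-X_ih_i^\theta]+\lambda\sum_j|\theta_{ij}|$$
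separately for each row $i$. Pseudolikelihood (PL) minimizes the sum of these objectives over symmetric matrices, so its penalty is $2\lambda\|\theta\|_1$.

**Theorem 3.** For every $\omega$ there is $c_\omega>0$ with the following property. Let $\mathbb X$ consist of $n$ independent samples from $\mathrm P_{\theta^*}$, where $\theta^*\in\Theta_\omega$ and every nonzero coupling has magnitude at least $\theta_{\min}$. Fix $\lambda_1\le\dots\le\lambda_T$ with
$$
\sqrt{8\log(4Tp^3)/n}\ \le\ \lambda_1\ \le\ c_\omega\theta_{\min}/2 .
$$
With probability at least $1-1/p$, the graph $\{ij:|\mathbb E_{\mathbb X}X_iX_j|>\lambda_1\}$ has the same connected components as the graph of $\theta^*$. On the same event, at every $\lambda_t$, solving NW or PL separately on these components attains the optimum of the unscreened problem.

Thus $O(\theta_{\min}^{-2}\log(pT))$ samples justify screening once, at the smallest parameter of a path, as Kuang et al. did in their experiments. An individual edge can have zero correlation through cancellation. The proof shows that cancellation cannot occur on all edges of a cut at once.

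## 5 Generalization

Theorem 2 leaves room for thresholds below $\lambda^2$. For wider models no threshold works.

**Theorem 4.** Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. Let $\omega_p\le p$ be integers with $\omega_p/\log p\to\infty$, and let $\ell$ be accurate and tractable on $\Theta_{\omega_p}$. For every $k$ there is $c>0$ such that the conclusion of Theorem 2 holds with $\lambda_0=c/(p\log p)$ and with all the covariances in its first property equal to zero.

Multiplying a loss by a polynomial only rescales $\lambda$. Theorem 4 therefore also rules out lossless screening when $\kappa$ in Definition 1 is merely inverse polynomial.

The theorem also applies to rules other than thresholding. Form a second dataset by pairing the $V_1$ part of every sample with the $V_2$ part of every sample. Its blocks are exactly independent, and its moments up to order $k$ equal those of $\mathbb X$. A rule that reads only these moments and never errs must decline to split even this dataset along $\{V_1,V_2\}$.

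## 6 Conclusion

Under a standard complexity assumption, no accurate, tractable surrogate inherits the screening rule of the Ising likelihood beyond width one. On correctly specified data, the rule is nevertheless lossless for NW and PL at every fixed width. Our lower bounds concern objectives that average a loss over individual samples. Objectives that couple several samples remain to be studied, as does the question of whether Theorem 4 holds at every fixed width above one.

# Supplement

## A Auxiliary Results

In this section, $c$ and $C$ denote positive constants depending only on $\omega$.

### A.1 Two Lemmas

Let $\partial_i f=\frac12(f|_{x_i=1}-f|_{x_i=-1})$, and let $x^{\oplus i}$ be $x$ with spin $i$ flipped. The product rule reads
$$\partial_i(fg)=f(x)\,\partial_ig+g(x^{\oplus i})\,\partial_if .$$

**Lemma 1.** Consider an Ising model, possibly with external fields, whose width and local fields are bounded by $\omega$. Let $f$ be a multilinear polynomial of degree at most two, with quadratic coefficients $\Delta_{ij}=\Delta_{ji}$. Put $\mathcal D=\sum_i\mathbb E(\partial_if)^2$. Then
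$$
\mathrm{Var}f\ge c\,\mathcal D\qquad\text{and}\qquad\mathcal D\ge c\sum_{i<j}\Delta_{ij}^2 .
$$

*Proof.* Write $f_i=\partial_if$, $\psi_i=x_i-\tanh h_i$ and $v_i=\cosh^{-2}h_i$. Conditioning on all spins except $i$ gives $\mathbb E[\psi_ig]=\mathbb E[v_i\partial_ig]$ for every $g$. Hence $G=\sum_i\psi_if_i$ satisfies
$$
\mathbb EG=0,\qquad \mathbb E[fG]=\sum_i\mathbb E[v_if_i^2]\ge c\mathcal D,\qquad \mathbb EG^2=\sum_i\mathbb E[v_if_i\,\partial_iG].
$$
We have $\partial_i(\psi_if_i)=f_i$. Since $\tanh$ and $\cosh^{-2}$ are 1-Lipschitz, the product rule gives, for $j\ne i$,
$$
|\partial_i(\psi_jf_j)-\psi_j\Delta_{ij}|\le|\theta_{ij}|(|f_j|+2|\Delta_{ij}|),
$$
$$
|\mathbb E[v_if_i\psi_j]|=|\mathbb E[v_j\partial_j(f_iv_i)]|\le|\theta_{ij}|\,\mathbb E|f_i|+|\Delta_{ij}|.
$$
Consequently,
$$
\mathbb EG^2\le\mathcal D+\sum_{i\ne j}\Big(\Delta_{ij}^2+|\theta_{ij}|\,\mathbb E\big[|f_i|(|f_j|+3|\Delta_{ij}|)\big]\Big)\le C\Big(\mathcal D+\sum_{i<j}\Delta_{ij}^2\Big).
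$$
For affine $f$, Cauchy–Schwarz now gives $\mathrm{Var}f\ge c\mathcal D$. Apply this case to each affine function $f_i$ to get $\mathbb Ef_i^2\ge c\sum_j\Delta_{ij}^2$, which proves the second assertion. Thus $\mathbb EG^2\le C\mathcal D$ in general, and Cauchy–Schwarz proves the first. $\square$

The next proof conditions on most spins to reach high temperature, an idea used by Dagan et al. [2021].

**Lemma 2.** For $\theta,\theta'\in\Theta_\omega$, we have $\mathrm{KL}(\mathrm P_\theta\|\mathrm P_{\theta'})\ge c\sum_i\mathbb E_\theta(h_i^{\theta'}-h_i^\theta)^2$.

*Proof.* Give the pair $ij$ weight $|\theta_{ij}|+|\theta'_{ij}|$. Partition $V$ into $\lceil4\omega\rceil$ possibly empty parts so as to minimize the total weight within parts. Every vertex has weight at most $1/2$ within its own part, since otherwise moving it would lower the total.

Fix a part $I$ and the spins outside it. Let $P_0$ and $P_1$ be the conditional laws under $\theta$ and $\theta'$. Put $\Delta=\theta'-\theta$, regard $f=\sum_{i<j}\Delta_{ij}x_ix_j$ as a function of the spins in $I$, and let $P_t\propto P_0e^{tf}$. Then
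$$
\mathrm{KL}(P_0\|P_1)=\int_0^1(1-t)\,\mathrm{Var}_tf\,dt .
$$
For an Ising model with couplings $J$ of width less than one and arbitrary fields, the covariances are bounded in magnitude by the entries of $\sum_{l\ge0}|J|^l$, where $|J|$ is taken entrywise [Föllmer, 1982]. So the covariance matrix of $P_t$ has operator norm at most 2. The mean $\bar x_t$ of $P_t$ has derivative $\mathrm{Cov}_t(x,f)$, and therefore
$$\|\bar x_t-\bar x_0\|_2^2\le2\int_0^t\mathrm{Var}_sf\,ds .$$

The vector $\nabla f=(h_i^{\theta'}-h_i^\theta)_{i\in I}$ is affine, with linear part $\Delta_{II}$ of operator norm at most $1/2$. Using Jensen's inequality and Lemma 1,
$$
\mathbb E_0\|\nabla f\|_2^2\le2\|\nabla f(\bar x_t)\|_2^2+\tfrac12\|\bar x_t-\bar x_0\|_2^2+2\|\Delta_{II}\|_F^2
\le C\,\mathrm{Var}_tf+\int_0^t\mathrm{Var}_sf\,ds .
$$
Averaging over $t\in[0,1/2]$ bounds the left side by $C\,\mathrm{KL}(P_0\|P_1)$. Now average over the outside spins, apply the chain rule for KL, and sum over the parts. $\square$

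### A.2 Proof of Theorem 1

*Proof.* Accuracy follows from Lemma 2, because $\tanh$ is 1-Lipschitz.

For screening we use the symmetry argument of Vu [2018]. Let $\theta^\circ\in\Theta_\omega$ be $\theta$ with its cross-block entries deleted. It is the average of $D\theta D$ over diagonal sign matrices $D$ that are constant on blocks. Since $A$ is convex and $A(D\theta D)=A(\theta)$, we have $A(\theta^\circ)\le A(\theta)$. Under (2) with $\tau=\lambda$, each deleted term $\lambda|\theta_{ij}|-\theta_{ij}\mathbb E_{\mathbb X}X_iX_j$ is nonnegative. So deletion does not increase the objective.

If $\omega\le1$, then $\sum_j\tanh|\theta_{ij}|\le p\tanh(1/p)\le1-1/(5p^2)$. By path coupling [Bubley and Dyer, 1997], Glauber dynamics reaches total variation error $\eta$ in $O(p^3\log(p/\eta))$ steps. Sampling then approximates $\nabla A$, and hence
$$A(\theta)=p\log2+\int_0^1\langle\theta,\nabla A(t\theta)\rangle\,dt,$$
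to any inverse polynomial accuracy. The projected subgradient method performs the required convex minimizations. $\square$

### A.3 Proof of Theorem 3

The first step is an analogue, for arbitrary cuts, of the fact that every non-isolated node has an influential neighbor [Bresler, 2015].

*Proof.* Take a cut crossed by at least one edge of $\theta^*$. Let $f=\sum\theta^*_{ij}x_ix_j$, with this and the next two sums taken over crossing edges. Multiply the crossing couplings by $t\in[0,1]$. At $t=0$, flipping one side shows that $f$ has mean zero. By Lemma 1,
$$
\mathbb E_{\theta^*}f=\int_0^1\mathrm{Var}_tf\,dt\ge c_\omega\sum(\theta^*_{ij})^2\ge c_\omega\theta_{\min}\sum|\theta^*_{ij}| .
$$
So some crossing edge has correlation at least $c_\omega\theta_{\min}\ge2\lambda_1$ in magnitude. Correlations between different components are zero. By Hoeffding's inequality, all empirical correlations are within $\lambda_1/2$ of their means, except with probability at most $p^2e^{-n\lambda_1^2/8}\le1/(4p)$. On this event the components are recovered.

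Next, condition on the restriction of every sample to every true component, up to sign. The remaining signs are independent and uniform. The componentwise objectives do not depend on them, so we may choose componentwise minimizers that do not depend on them either.

For $i,j$ in different components, the NW derivative at the assembled solution is
$$-\mathbb E_{\mathbb X}[X_j(X_i-\tanh h_i^{\hat\theta})].$$
Conditionally, this is an average of independent symmetric variables bounded by 2. It exceeds $\lambda_1$ in magnitude with probability at most $2e^{-n\lambda_1^2/8}$. The PL derivative is an average of such variables bounded by 4, so the same bound holds at level $2\lambda_1$. A union bound over at most $3Tp^2/2$ derivatives gives failure probability at most $3/(4p)$. Otherwise all cross-component KKT conditions hold, and the assembled solutions are optimal by convexity. $\square$

## B Proof of Theorem 2

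Constants in this section may depend on $\ell,\omega,k,\delta,\varepsilon$. A quantity is *negligible* if it is eventually smaller than every inverse polynomial in $p$.

### B.1 A Lemma on Efficient Tests

Fix an integer $q$. A *query* of length $m$ consists of:

- Boolean circuits $\varphi_j^+$ and $\varphi_j^-$ for $1\le j\le q$, each encoded in $m$ bits;
- a vector $u\in\{-1,1\}^q$;
- a satisfying assignment of each *selected* circuit $\varphi_j^{u_j}$.

The next argument is in the spirit of Ko [1983] and Impagliazzo [1995].

**Lemma 3.** Suppose that, for large $m$, a randomized polynomial-time test accepts with probability at least $2/3$ whenever the selected circuits are uniquely satisfiable and all the others are unsatisfiable. If $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, then for infinitely many $m$ there are $2q$ uniquely satisfiable circuits on which each of the $2^q$ queries is accepted with probability greater than $1/3$.

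*Proof.* Suppose the conclusion fails for all large $m$. Amplify the test and fix its random bits [Adleman, 1978]. This gives a polynomial-size circuit that accepts every query with acceptance probability at least $2/3$ and rejects every query with acceptance probability at most $1/3$.

Let $\rho_1$ and $\rho_0$ be arbitrary distributions on uniquely satisfiable and unsatisfiable circuits of length $m$, respectively. Draw all $2q$ circuits independently from $\rho_1$. Some query is always rejected, so some fixed $u$ is rejected with probability at least $2^{-q}$. Hardwire this $u$, together with selected circuits and assignments that preserve the bound.

The remaining input is a list of $q$ circuits, with no assignments. It is rejected with probability at least $2^{-q}$ under $\rho_1^{\otimes q}$, and never under $\rho_0^{\otimes q}$. Change the input distributions one at a time, take the step with the largest difference, and hardwire the other inputs. We obtain a polynomial-size test of a single circuit whose rejection probabilities under $\rho_1$ and $\rho_0$ differ by at least $\eta=2^{-q}/q$.

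By the minimax theorem, there is a distribution on such tests that rejects every uniquely satisfiable circuit with probability at least $\eta$ more than every unsatisfiable circuit. Sample $O(m/\eta^2)$ tests and threshold the number of rejections. By Hoeffding's inequality and a union bound, some sample separates the two classes on all inputs of length $m$. The randomized reduction of Valiant and Vazirani [1986] from satisfiability to this promise problem then gives $\mathsf{NP}\subseteq\mathsf{P/poly}$. $\square$

### B.2 A Lemma on Cancelling Correlations

For $u\in\{-1,1\}^{2r}$, put $U=\sum_{j\le r}u_j$ and $U'=\sum_{j>r}u_j$. Given $u$, draw two spins with
$$
\Pr(x_a,x_b\mid u)\propto\exp(\bar wUx_a+\bar wU'x_b+\alpha x_ax_b). \tag{3}
$$
Let $\nu_0$ be the joint law when $u$ is uniform and $\alpha=0$. Under $\nu_0$, the two *halves* $(u_1,\dots,u_r,x_a)$ and $(u_{r+1},\dots,u_{2r},x_b)$ are independent.

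**Lemma 4.** For every $k$ there is $r$ such that the following holds for all but finitely many $w_0\in(0,1]$. If $(\bar w,\alpha)$ is sufficiently close to $(w_0,0)$, there is a strictly positive law $\pi$ on $u$, with $\pi(u)=\pi(-u)$, whose joint law $\nu$ under (3) satisfies
$$
\mathbb E_\nu[fg]=\mathbb E_{\nu_0}[fg]
$$
for all monomials $f$ and $g$ of degree at most $k$ in the first and second halves, respectively. In particular, $\mathrm{Cov}_\nu(f,g)=0$.

*Proof.* The functions $U^i$ and $U^i\tanh U$, for $0\le i\le k$, are linearly independent on the odd integers. Indeed, if $P+Q\tanh$ vanishes there for polynomials $P,Q$, letting $U\to\pm\infty$ gives $P\pm Q=0$. They are therefore independent on $\{-r,-r+2,\dots,r\}$ for some odd $r$. Replace $\tanh U$ by $\tanh(w_0U)$. A minor witnessing independence is real analytic in $w_0\in\mathbb R$ and nonzero at 1, so it has finitely many zeros in $(0,1]$. Exclude these.

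Take $\pi$ to be uniform conditionally on $(U,U')$. The conditional mean of a degree-$i$ monomial in $u_1,\dots,u_r$ is a polynomial in $U$ of degree at most $i$, and likewise for the other half. It is thus enough to match the expectations of
$$
U^i(U')^jx_a^ex_b^{e'},\qquad 0\le i,j\le k,\quad e,e'\in\{0,1\}.
$$
These are linear equations in the law of $(U,U')$, and they include normalization. At $(w_0,0)$ their rows are tensor products of independent functions, so the system has full row rank. The product binomial law is a strictly positive solution there. By continuity, a strictly positive solution exists at all nearby parameters. The system is invariant under $(U,U')\mapsto(-U,-U')$, so we may symmetrize the solution. $\square$

### B.3 The Construction

Fix a rational $\beta\in(1,\omega)$, and let $\mu_*>0$ solve $\mu_*=\tanh(\beta\mu_*)$. Take $r$ from Lemma 4 and put $q=2r$. Choose a positive rational $w\le\mu_*/(4r)$ such that $w\mu_*$ is not excluded in that lemma. Then choose a positive rational $\alpha\le\mu_*/4$ so small that the lemma applies to $(\bar w,\alpha)$ for all $\bar w$ near $w\mu_*$.

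**Logical spins.** Given circuits $\varphi_j^\pm$, build $q$ disjoint switching circuits. Circuit $j$ takes a selector $u_j$ and one assignment for each of $\varphi_j^\pm$. It accepts if the selected assignment satisfies $\varphi_j^{u_j}$ and the unselected assignment is all zero.

Enforce each gate $z=x\wedge y$ by the penalty $xy-2xz-2yz+3z$, each gate $z=\neg x$ by $(x+z-1)^2$, and each output $z$ by $1-z$. Introduce a reference spin $s_0$, and represent the bit on wire $g$ by $(1+s_0s_g)/2$. The total penalty has the form
$$
R(s)=R_0+\sum_{g<g'}R_{gg'}s_gs_{g'},\qquad s\in\{-1,1\}^M .
$$
It takes nonnegative integer values, and $\sum|R_{gg'}|=O(M)$. After adding redundant gates we may assume $m\le M\le\mathrm{poly}(m)$. Number the selector spins $1,\dots,q$.

A query determines, in polynomial time, a zero $s(u)$ of $R$ with $s_0=1$ and $s_j=u_j$ for $1\le j\le q$. Two cases will matter.

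- If the selected circuits are uniquely satisfiable and the others are unsatisfiable, the only zeros are $\pm s(u)$.
- If all circuits are uniquely satisfiable, $s(u)$ is defined for every $u$. Each coordinate depends on at most one selector, so it is either constant or $\pm u_j$.

**The Ising model.** Set
$$
N=(2M+1)^{2\lceil10/\varepsilon\rceil},\qquad p=\lceil(NM^2)^{1/(2\delta)}\rceil,\qquad\bar\lambda=\frac1{M\sqrt N}\ge\lambda_0 .
$$
Note that $N$ is odd and $N\ge M^{20}$. Replace each logical spin $g$ by a cluster of $N$ spins with average $y_g$. Add two spins $a,b$, and pad to $p$ spins with isolated ones. Define $\theta$ by
$$
\mathrm P_\theta(x)\propto\exp\Big(\frac{\beta N}2\sum_gy_g^2+W(y,x_a,x_b)\Big),
$$
$$
W=-M^2\sum_{g<g'}R_{gg'}y_gy_{g'}+wx_a\sum_{j=1}^ry_j+wx_b\sum_{j=r+1}^{2r}y_j+\alpha x_ax_b .
$$
The row of a cluster spin has $\ell_1$ norm at most $\beta+O(M^3/N)$, and rows $a,b$ have norm at most $\mu_*/2$. So $\theta\in\Theta_\omega$ for large $m$. The *phase* of a configuration is $s=\operatorname{sign}(y)$.

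Consider one cluster with weight $\exp(\beta Ny^2/2)$, conditioned on $y>0$, and let $\mu$ be the mean of $y$. We use the standard Curie–Weiss estimates
$$
\mu\to\mu_*,\qquad\Pr(|y-\mu|\ge t)\le Ce^{-cNt^2}. \tag{4}
$$
They follow from Stirling's formula, because $\beta y^2/2$ plus the entropy of a spin with mean $y$ has a unique, nondegenerate maximum on $[0,1]$, at $\mu_*$.

Define the *ideal law* of phase $s$ as follows. Cluster spins are independent, with mean $\mu s_g$ in cluster $g$. Independently, the isolated spins are uniform, and $(x_a,x_b)$ has law (3) with $\bar w=w\mu$ and $u=(s_1,\dots,s_q)$.

**Lemma 5.** The following hold uniformly over the circuits and the phase $s$.

1. The probability of phase $s$ is proportional to $\exp(-\mu^2M^2R(s))$, up to constant factors.
2. The expectations of any monomial of degree at most $2k$ under $\mathrm P_\theta(\cdot\mid s)$ and under the ideal law differ by $O(M^7/N)$.
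3. $\mathrm P_\theta(\cdot\mid s)$ can be sampled in polynomial time with negligible total variation error.

*Proof.* Let $\mathbb E$ refer to the following reference law. The clusters are independent Curie–Weiss models conditioned on their signs, and the remaining spins are independent of them and have their ideal law. Put $z=y-\mu s$ and
$$\xi=W(y,x_a,x_b)-W(\mu s,x_a,x_b).$$
Then $\mathrm P_\theta(\cdot\mid s)$ has density $e^\xi/\mathbb Ee^\xi$ with respect to the reference law.

We have $|\xi|\le CM^3\|z\|_\infty$, and $\mathbb E\xi=0$ because $W$ is multilinear. By (4),
$$
\mathbb E\big[\|z\|_\infty^2e^{|\xi|}\big]\le\sum_g\mathbb E\big[z_g^2e^{CM^3|z_g|}\big]=O(M/N).
$$
Hence $\mathbb Ee^\xi=1+O(M^7/N)$. The probability of the phase is proportional to $\mathbb Ee^\xi\sum_{x_a,x_b}e^{W(\mu s,x_a,x_b)}$, which proves part 1.

Given $y$, the mean of a bounded-degree monomial in cluster spins equals the corresponding product of the $y_g$, up to $O(1/N)$. This follows by comparing sampling with and without replacement. Let $F$ be the difference between that product and its value at $\mu s$. Then $|F|=O(\|z\|_\infty)$ and $\mathbb EF=O(1/N)$, and the last display gives $\mathbb E|F(e^\xi-1)|=O(M^4/N)$. Under the reference law, $F$ is independent of the spins outside the clusters. Part 2 follows.

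To sample the reference law, draw each cluster average from its one-dimensional distribution and then assign the spins uniformly subject to it. Accept the draw with probability $\min\{1,e^{\xi-1}\}$. The acceptance probability is bounded below by a constant. The truncation error is of order at most
$$\mathbb E[e^\xi\mathbf 1_{\xi>1}]\le CM\exp\big(O(M^3)-cN/M^6\big),$$
which is negligible. This proves part 3. $\square$

### B.4 The Cost of Deleting One Edge

For a distribution $Q$, define
$$
\Gamma_\lambda(Q)=\min_{\theta'\in\Theta_\omega:\ \theta'_{ab}=0}\Big\{\mathbb E_Q[\ell(\theta';X)-\ell(\theta;X)]+\lambda(\|\theta'\|_1-\|\theta\|_1)\Big\}.
$$
If $\Gamma_\lambda(\mathbb X)>0$, then every minimizer of (1) contains the edge $(a,b)$.

The function $\Gamma$ is concave in $Q$ and in $\lambda$, being a minimum of affine functions. It is $\mathrm{poly}(p)$-Lipschitz in $Q$ for total variation distance. Moreover, replacing $Q$ by polynomially many samples changes it by $o(1)$, uniformly in $\lambda$, with probability $1-o(1)$. This last fact is Hoeffding's inequality on a net of $\Theta_\omega$ of size $\exp(O(p^2\log p))$.

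Let $Q_u$ be $\mathrm P_\theta$ conditioned on the phase being $\pm s(u)$. Fix a positive rational $\gamma$ with $4\gamma\le\kappa\alpha^2/\cosh^6(1)$.

**Lemma 6.** If $\pm s(u)$ are the only zeros of $R$ and $m$ is large, then $\Gamma_\lambda(Q_u)\ge3\gamma$ for all $\lambda\in[0,\bar\lambda]$.

*Proof.* By Lemma 5, the other phases have total probability $O(2^Me^{-\mu^2M^2})$, which is negligible. We may therefore replace $Q_u$ by $\mathrm P_\theta$ at a cost of $o(1)$. Fix $\theta'\in\Theta_\omega$ with $\theta'_{ab}=0$, and write $\mathcal E=\mathcal E(\theta,\theta')$ and $\Delta=\theta'-\theta$.

Condition on all spins except $b$. Then $\tanh h_a^{\theta'}$ is constant, whereas $\tanh h_a^\theta$ is an affine function of $x_b$ with slope at least $\alpha/\cosh^2(1)$. The conditional variance of $X_b$ is at least $1/\cosh^2(1)$. Thus
$$
\kappa\mathcal E\ge4\gamma. \tag{5}
$$

We next bound how much penalty $\theta'$ can save. Let $v$ be the mean of $X$ conditioned on phase $s(u)$. This phase has probability at least $1/3$, so
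$$
\|\Delta v\|_2^2\le3\,\mathbb E_\theta\|\Delta X\|_2^2\le3\cosh^4(\omega)\,\mathcal E .
$$
By Lemma 5, $v_i=\mu s_g(u)+O(M^7/N)$ for $i$ in cluster $g$. Also $|v_a|,|v_b|\le\mu_*/2$, and $v$ vanishes on the isolated spins. Therefore $\|v\|_\infty=\mu+O(M^7/N)$, and $|(\theta v)_i|=\beta\mu+O(M^7/N)$ for every cluster spin $i$. For each such spin,
$$
\sum_j|\theta'_{ij}|\ge\frac{|(\theta v)_i|-|(\Delta v)_i|}{\|v\|_\infty}\ge\sum_j|\theta_{ij}|-O(M^7/N)-C|(\Delta v)_i| .
$$
Sum over the $MN$ cluster spins. The other rows of $\theta$ have total norm at most one, so
$$
\|\theta\|_1-\|\theta'\|_1\le O(M^8)+C\sqrt{MN\mathcal E}.
$$
By accuracy and the bound $\lambda\le\bar\lambda$, the expression defining $\Gamma_\lambda(\mathrm P_\theta)$ is at least $\kappa\mathcal E-C\sqrt{\mathcal E/M}-o(1)$. By (5), this is at least $4\gamma-o(1)$. $\square$

### B.5 Completing the Proof

*Proof of Theorem 2.* **Every phase requires the edge.** Given a query, construct $\theta$ and $s(u)$, and sample $Q_u$ using Lemma 5. By tractability, we can estimate $\Gamma_0(Q_u)$ and $\Gamma_{\bar\lambda}(Q_u)$ within $\gamma/2$, with probability at least $0.9$, in time polynomial in $m$. Accept if both estimates are at least $2\gamma$.

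By Lemma 6, this test satisfies the hypothesis of Lemma 3. For infinitely many $m$, we obtain uniquely satisfiable circuits on which every query is accepted with probability greater than $1/3$. For these circuits, $\Gamma_0(Q_u)\ge\gamma$ and $\Gamma_{\bar\lambda}(Q_u)\ge\gamma$ for all $u$.

Take $\pi$ and $\nu$ from Lemma 4 with $\bar w=w\mu$, and set $Q=\sum_u\pi(u)Q_u$. Concavity gives
$$
\Gamma_\lambda(Q)\ge\gamma\qquad\text{for all }\lambda\in[0,\bar\lambda]. \tag{6}
$$

**The correlations cancel.** Let $V_1$ consist of $a$ and all clusters whose coordinate $s_g(u)$, as a function of $u$, is $\pm u_j$ for some $j\le r$. Let $V_2$ contain the remaining spins, including $b$.

Replace every phase in $Q$ by its ideal law. Because $\pi$ is symmetric, the resulting mixture can be generated in two steps. First draw $(u,x_a,x_b)\sim\nu$ and an independent uniform sign $\sigma$. Then draw all other spins independently, with mean $\mu\sigma s_g(\sigma u)$ in cluster $g$ and mean zero on isolated spins. Each $\sigma s_g(\sigma u)$ is of the form $\pm u_j$ or $\pm\sigma$.

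Take $I\subseteq V_1$ and $J\subseteq V_2$ of size at most $k$. Given the first step, $X_I$ and $X_J$ are independent. The conditional mean of $X_I$ is a constant times a monomial of degree at most $k$ in the first half. The conditional mean of $X_J$ is a constant times such a monomial in the second half, possibly multiplied by $\sigma$. By Lemma 4, their covariance in the ideal mixture is zero. Lemma 5 then gives
$$\mathrm{Cov}_Q(X_I,X_J)=O(M^7/N).$$

**The dataset.** Draw polynomially many samples from the symmetric law $Q$ and include their negatives. With positive probability, all empirical moments of degree at most $2k$ are within $1/N$ of those of $Q$, and (6) holds for $\mathbb X$ with $\gamma/2$ in place of $\gamma$. The latter proves the second property, since $\lambda_0\le\bar\lambda$. The first follows for large $M$ from
$$
\lambda_0^{2-\varepsilon}\ge\frac{N^{\varepsilon/2}}{2NM^2}\ge\frac{M^8}{2N}.\qquad\square
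$$

## C Generalization

*Proof of Theorem 4.* Use the construction of B.3 with $N=(2M+1)^{20}$, $p=MN+2$ and $\beta=\lceil L\log p\rceil$, where $L$ is a large constant. Choose $r,w,\alpha$ and define the ideal laws with $\mu=\mu_*=1$. The width is at most $\beta+1\le\omega_p$ for large $m$.

Fix a phase. If $j$ spins disagree with the signs of their clusters, the Curie–Weiss term is lower than its aligned value by at least $\beta j$. Meanwhile $W$ changes by $O(M^3j/N)$, which is at most $j$. Relative to the aligned configurations, all others therefore have total weight at most
$$
\sum_{j\ge1}(pe^{1-\beta})^j=O(p^{1-L}).
$$
So every phase is within $O(p^{1-L})$ of its ideal law in total variation, and part 1 of Lemma 5 still holds. The polynomial bounding the loss does not depend on $L$. We can thus choose $L$ so that errors of this size change $\Gamma$ by $o(1)$. Let $Q_u^\circ$ be the ideal version of $Q_u$. It has eight atoms and can be sampled directly.

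Set $\bar\lambda=\gamma/(2\|\theta\|_1)$, which is at least $c/(p\log p)$. The proof of (5) uses only rows $a,b$ of $\theta$, so it is unchanged. For $\lambda\le\bar\lambda$, the penalty saved by any $\theta'$ is at most $\gamma/2$. Hence Lemma 6 holds for $Q_u^\circ$, and the first step of B.5 gives (6) for $Q^\circ=\sum_u\pi(u)Q_u^\circ$. By the second step, the required covariances under $Q^\circ$ are exactly zero.

It remains to realize these identities with a finite dataset. Write $\nu=\nu_0+\zeta$. The law $\nu_0$ is a product of two symmetric laws. The signed measure $\zeta$ is symmetric and annihilates all the products $fg$ in Lemma 4, so it lies in a fixed linear space defined by integer equations.

Approximate the two factors of $\nu_0$ by symmetric rational laws, and approximate $\zeta$ by a rational point of that space, each within $O(p^{-L})$. The dimension is fixed, so a polynomial common denominator suffices. The resulting law $\nu'$ is positive for large $p$, and it still satisfies $\mathrm{Cov}_{\nu'}(f,g)=0$ exactly.

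Generate the ideal mixture from $\nu'$ and an independent uniform $\sigma$. This is the empirical law of a symmetric dataset of polynomial size. Its required covariances vanish, and $\Gamma_\lambda\ge\gamma-o(1)>0$ throughout $[0,\bar\lambda]$. $\square$
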